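# ON DISCONTINUOUS QUASI-VARIATIONAL INEQUALITIES AND THE SCHUR PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a compact convex subset of a normed space. We consider the problem of finding $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ such that
$$\langle \bar y,z-\bar x\rangle\ge 0,\quad \forall z\in S(\bar x).$$
Here $S:D\to2^D$ is continuous with nonempty closed convex values. The multifunction $T$ has nonempty convex $w^*$-compact values and satisfies either Ricceri's closedness condition or that of Yao and Guo. We ask on which infinite-dimensional sets $D$ the finite-dimensional existence theorems remain true. Under Ricceri's condition, all problems are solvable if and only if the space of continuous affine functions on $D$, modulo constants, has the Schur property. Under the Yao–Guo condition, and for symmetric $D$, the Schur constant $c$ of this space appears. The supremum of the relative sizes of the constraint sets that guarantee a solution lies between $1/c$ and $2/(c-1)$, and on $D\times D$ it equals $1/c$. We also show that both of Cubiotti's theorems for compact sets in $R^n$ hold unchanged on the Hilbert cube, whereas both fail on infinite-dimensional compact ellipsoids.

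**Keywords:** variational inequality, quasi-variational inequality, discontinuous multifunction, Schur property, quantitative Schur property, Hilbert cube.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 47H04, 46A55, 46B20.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $X$ is a real normed space with dual $X^*$, and $D\subset X$ is a compact convex set with more than one point. The multifunction $T:D\to2^{X^*}$ has nonempty convex $w^*$-compact values, and $S:D\to2^D$ is Hausdorff continuous with nonempty closed convex values. Our subject is the problem

**QVI**$(T,S,D)$: Find $\bar x\in S(\bar x)$ and $\bar y\in T(\bar x)$ such that $\langle\bar y,z-\bar x\rangle\ge0$ for all $z\in S(\bar x)$.

For $S(x)\equiv D$ this is the variational inequality **VI**$(T,D)$. Two conditions are commonly used in place of continuity of $T$. The first is associated with Ricceri [17], and the second with Yao and Guo [20]:

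**(R)** the set $\{x\in D;\ \min_{y\in T(x)}\langle y,u\rangle\le0\}$ is closed for each $u\in D-D$;

**(YG)** the set $\{x\in D;\ \min_{y\in T(x)}\langle y,x-z\rangle\le0\}$ is closed for each $z\in D$.

Accordingly, we speak of problems *of type* (R) and *of type* (YG). For compact sets, the results of Cubiotti [6], [7, Theorem 3.2] give

**Theorem A.** *If $D\subset R^n$, then every problem of type* (R) *on $D$ has a solution.*

The compact case of [8, Theorem 4.1], and of Chu and Lin [5, Theorem 2.5], is

**Theorem B.** *If $D\subset R^n$, then every problem of type* (YG) *on $D$ with $\operatorname{aff}S(x)=\operatorname{aff}D$ for all $x$ has a solution.*

Both conclusions make sense in any dimension. However, infinite-dimensional work in this line [17, 9] usually assumes that the constraint sets have interior points relative to $\operatorname{aff}D$, which forces a compact $D$ to be finite-dimensional. Chu and Lin [5, Theorem 2.7] assume only that each $S(x)$ has interior points relative to its own affine hull; their problem was studied further by Cubiotti and Yao [10]. The statement in [5] thus reaches infinite-dimensional compact sets, and it suggests the following question.

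*On which infinite-dimensional compact convex sets are Theorems A and B true?*

The closest results known to us concern ordinary variational inequalities with affine operators. Frasca and Villani [11] found such a problem without solution on a Hilbert ball, and Saint Raymond [18] proved a conjecture of Ricceri under a compactness assumption. We know of no earlier connection between the question above and the Schur property.

To state our answer, put $B=\frac12(D-D)$ and $E=\operatorname{span}B$, and let
$$|y|=\max_{w\in B}\langle y,w\rangle,\quad y\in X^*.$$
Let $Y$ be the completion of $X^*$ modulo the kernel of this seminorm. It is a separable Banach space, and may be viewed as the space of continuous affine functions on $D$ modulo constants. By the bipolar theorem, $Y^*=E$ with unit ball $B$. On $B$, the weak$^*$ topology coincides with the topology of $X$. If $D$ is *symmetric*, that is, $D=-D$, then $B=D$.

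The space $Y$ has the *Schur property* if its weakly null sequences are norm null. We denote by $c(D)$ the least $c\ge1$ such that
$$\limsup_n|y_n|\le c\,\sup_{w\in B}\limsup_n|\langle y_n,w\rangle| \tag{1.1}$$
for all bounded sequences $(y_n)$ in $Y$, and we put $c(D)=\infty$ if there is no such $c$. Inequality (1.1) is equivalent to the *$c$-Schur property* of Kalenda and Spurný [13]; see [12, Proposition 5.1]. For symmetric $D$, let $\rho(D)$ be the supremum of those $r\in[0,1]$ for which every problem of type (YG) with $S(x)\subset rD$ for all $x$ has a solution.

We shall prove the following.

1. Theorem A holds on $D$ if and only if $Y$ has the Schur property (Theorem 2.3).
2. If $D$ is symmetric, then $\rho(D\times D)=1/c(D)$ and $1/c(D)\le\rho(D)\le2/(c(D)-1)$ (Theorem 2.7).
3. If $D$ is symmetric and $c(D)=1$, then all problems of type (YG) are solvable on suitable arbitrarily small perturbations of $D$ (Theorem 2.8).
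4. Theorem B holds on the Hilbert cube (Theorem 2.10).

Here $1/\infty=0$ and $2/0=\infty$. It will also follow that [5, Theorem 2.7] is not valid as stated.

We close this section with some notation. Put
$$P(x)=\Big\{z\in D;\ \min_{y\in T(x)}\langle y,x-z\rangle>0\Big\},\qquad W=\{x\in D;\ P(x)\cap S(x)\ne\emptyset\}.$$
Each $T(x)$ is norm bounded. Indeed, by Baire's theorem some nonempty relatively $w^*$-open part of $T(x)$ is bounded, and this part contains a homothetic copy of $T(x)$. Hence $P(x)$ is open in $D$. It is also convex and does not contain $x$. Condition (YG) says that $P$ has open lower sections $P^{-1}(z)=\{x;\ z\in P(x)\}$. By Kneser's minimax theorem [14],
$$x\notin W\iff\text{some }y\in T(x)\text{ satisfies }\langle y,x-z\rangle\le0\text{ for all }z\in S(x). \tag{1.2}$$
Thus the solutions of QVI$(T,S,D)$ are the fixed points of $S$ outside $W$.

## 2. MAIN THEOREMS FOR QVI$(T,S,D)$

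We begin with two auxiliary facts. The first combines the enlarged constraint sets used in [5] with a standard argument for abstract economies; compare [19].

**Proposition 2.1.** *Let $T$ satisfy* (YG). *Suppose that whenever $x\in S(x)\cap W$ and $x_n\to x$ in $D$, we have $x_n\in W$ for infinitely many $n$. Then* QVI$(T,S,D)$ *has a solution.*

**Proof.** Assume that there is none. Then all fixed points of $S$ lie in $W$, and hence in the interior of $W$ relative to $D$. The function $d(x,S(x))$ is continuous, so by compactness there is $r>0$ such that the closed set $F=\{x\in D;\ d(x,S(x))\le r\}$ lies in $W$.

Put $S_r(x)=\{z\in D;\ d(z,S(x))<r\}$. Define $\Phi(x)=S_r(x)\cap P(x)$ for $x\in F$, and $\Phi(x)=S_r(x)$ otherwise. The values of $\Phi$ are nonempty and convex, and the sets
$$\Phi^{-1}(z)=S_r^{-1}(z)\cap\big(P^{-1}(z)\cup(D\setminus F)\big)$$
are open in $D$. By the Fan–Browder theorem [3], such a multifunction on a compact convex set has a fixed point $x$. Since $x\in S_r(x)$, we have $x\in F$. Hence $x\in P(x)$, which is impossible. ∎

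**Proposition 2.2.** *Let $y_n\in X^*$ and $p_n\in D$ satisfy $\langle y_n,p_n\rangle\ge1$, and suppose that*
$$\limsup_n|\langle y_n,w\rangle|\le\kappa,\quad\forall w\in D. \tag{2.1}$$
*If $\gamma<(1-\kappa)/2$, then, after passing to a subsequence of $(y_n)$, there is a convergent sequence $(u_n)$ in $D$ such that*
$$\langle y_n,u_n\rangle\ge\gamma,\qquad\langle y_n,u_{n+1}\rangle\ge\gamma,\quad\forall n. \tag{2.2}$$

**Proof.** Put $\kappa'=1-2\gamma>\kappa$. We may assume that $p_n\to p$ and $|\langle y_n,p\rangle|<\kappa'$ for all $n$. For fixed $n$, all large $m$ satisfy $|\langle y_n,p_m\rangle|<\kappa'$ and $|\langle y_m,p_n\rangle|<\kappa'$. Passing to a subsequence, we arrange both inequalities for $m=n+1$. Now take $u_1=p_1$ and $u_{n+1}=\frac12(p_n+p_{n+1})$. ∎

We can now determine the sets on which Theorem A holds.

**Theorem 2.3.** *The following assertions are equivalent:*

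- (a) *$Y$ has the Schur property;*
- (b) *every problem of type* (R) *on $D$ has a solution;*
- (c) VI$(T,D)$ *has a solution for every single-valued $T:D\to X^*$ such that $x\mapsto\langle T(x),u\rangle$ is continuous for each $u\in D-D$.*

**Proof.** (a) ⇒ (b). It suffices to show that the graph of $P$ is open in $D\times D$. Indeed, (YG) then holds, and $W$ is open because $S$ is lower semicontinuous, so that Proposition 2.1 applies.

Suppose that $x_n\to x$ and $z_n\to z\in P(x)$ in $D$, and that $\langle y_n,x_n-z_n\rangle\le0$ for some $y_n\in T(x_n)$. By (R) and positive homogeneity, for every $u\in E$,
$$\min_{y\in T(x)}\langle y,u\rangle>0\ \Longrightarrow\ \langle y_n,u\rangle>0\text{ for all large }n. \tag{2.3}$$
This applies to $u_0=x-z$. After discarding finitely many terms and multiplying the $y_n$ by positive numbers, we have $\langle y_n,u_0\rangle=1$, and (2.3) is preserved.

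The set $\Sigma=\{y/\langle y,u_0\rangle;\ y\in T(x)\}$ is convex, $w^*$-compact and bounded in $X^*$. It is compact in $Y$, since bounded $w^*$-convergent nets converge uniformly on $B$. Given $v\in E$ and $s>\max_{y\in\Sigma}\langle y,v\rangle$, apply (2.3) to $u=su_0-v$. This yields
$$\limsup_n\langle y_n,v\rangle\le\max_{y\in\Sigma}\langle y,v\rangle,\quad\forall v\in Y^*.$$
Hence $(y_n)$ is bounded in $Y$, and by separation all its weak$^*$ cluster points in $Y^{**}$ belong to $\Sigma$. So $\{y_n\}$ is relatively weakly compact in $Y$. By the Eberlein–Šmulian theorem and (a), a subsequence converges in the norm of $Y$ to some $y\in\Sigma$. Along it, $\langle y_n,x_n-z_n\rangle\to\langle y,u_0\rangle=1$, a contradiction.

(b) ⇒ (c). Take $S(x)\equiv D$.

(c) ⇒ (a). After a translation, $0\in D$. If (a) fails, there is a weakly null sequence in $Y$ with $|y_n|=1$, and by density we may take $y_n\in X^*$. Each $y_n$ has oscillation $2$ on $D$. Thus $|\langle y_n,\cdot\rangle|\le2$ on $D$ and, after changes of sign, $\max_Dy_n\ge1$. By Proposition 2.2 with $\kappa=0$, we may assume (2.2) with $\gamma=1/3$. Evaluating at $u_{n+1}$, we get
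$$\max_Dy\ge\tfrac13,\quad\forall y\in[y_n,y_{n+1}],\ \forall n. \tag{2.4}$$

Next we find a slice of $D$ on which the $y_n$ are small, using an idea of Namioka and Asplund [15]. Let $Z$ be the closure of the set of extreme points of $D$. The compact convex sets
$$A_N=\{w\in D;\ \langle y_n,w\rangle\le\tfrac1{12}\text{ for all }n\ge N\}$$
cover $Z$. By Baire's theorem, one of them contains a nonempty relatively open subset $V$ of $Z$. After discarding finitely many terms, this set is $A_1$.

By (2.4), $A_1\ne D$, so $V\ne Z$. Let $C$ be the closed convex hull of $Z\setminus V$. The Krein–Milman theorem gives $D=\operatorname{conv}(A_1\cup C)$. The set $V$ contains an extreme point of $D$, which lies outside $C$ by Milman's converse theorem. Hence there is $g\in X^*$ with $m:=\max_Dg=\max_Cg+1$. If $x=(1-s)a+sa'$ with $a\in A_1$, $a'\in C$ and $s\in[0,1]$, then $\langle g,x\rangle\le m-s$ and $\langle y_n,x\rangle\le\frac1{12}+2s$. Therefore, for $x\in D$,
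$$\langle g,x\rangle>m-\tfrac1{24}\ \Longrightarrow\ \langle y_n,x\rangle\le\tfrac16\text{ for all }n. \tag{2.5}$$

Let $y(t)$, $t>0$, be the piecewise affine path with $y(1/n)=y_n$ that is constant for $t\ge1$, and put $y(0)=0$. Fix $\mu>6(\max_Dg-\min_Dg)$ and define
$$t(x)=\big(\langle g,x\rangle-m+\tfrac1{24}\big)^+,\qquad T(x)=-g-\mu\,y(t(x)).$$
Since $(y_n)$ is weakly null in $Y$, the operator $T$ has the continuity required in (c). If $t(x)=0$, a maximizer $z$ of $g$ satisfies $\langle T(x),z-x\rangle<0$. If $t(x)>0$, then by (2.4) and (2.5) a maximizer $z$ of $y(t(x))$ satisfies
$$\langle T(x),z-x\rangle\le\max_Dg-\min_Dg-\mu/6<0.$$
Thus VI$(T,D)$ has no solution, and (c) fails. ∎

Under (YG), the normalized functionals need not have a weakly convergent subsequence. We use instead a localized form of (1.1).

**Proposition 2.4.** *Let $D$ be symmetric, $c=c(D)<\infty$ and $r>0$. Suppose that $(y_n)$ is bounded in $Y$, $z_n\in rD$, $z_n\to z$ and $\langle y_n,z_n\rangle\to\alpha$. Then, after passing to a subsequence, $(z,\alpha)$ lies in the closure in $X\times R$ of*
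$$\Gamma=\{(w,a)\in crD\times R;\ \langle y_n,w\rangle\to a\}.$$

**Proof.** Let $(g_j,s_j)$ be a dense sequence in $Y\times R$ in which each term occurs infinitely often. We choose nested subsequences of $(y_n)$. At step $j$, we first arrange that $|g_j+s_jy_n|$ converges to some $m_j$. By (1.1) and symmetry, there are $w_j\in D$ and a further subsequence along which $\langle y_n,w_j\rangle\to a_j$, where
$$c\big(\langle g_j,w_j\rangle+s_ja_j\big)\ge m_j-1/j.$$

For the diagonal subsequence, $\Gamma$ is convex and contains all the points $(crw_j,cra_j)$. It is bounded in $Y^*\times R$, so its support function $h(g,s)=\sup_{(w,a)\in\Gamma}(\langle g,w\rangle+sa)$ is continuous on $Y\times R$. Moreover,
$$\langle g_j,z\rangle+s_j\alpha=\lim_n\langle g_j+s_jy_n,z_n\rangle\le rm_j\le h(g_j,s_j)+r/j.$$
Hence $\langle g,z\rangle+s\alpha\le h(g,s)$ for all $(g,s)$, and the separation theorem completes the proof. ∎

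The next result passes from separate to joint openness. A finite-dimensional step of this kind is found in Bergstrom, Parks and Rader [2], and was applied to quasi-equilibria on polytopes in [4].

**Proposition 2.5.** *Let $D$ be symmetric, and let $r,R$ be positive real numbers with $c(D)r<R$. Let $z_n\in rD$ converge to $z$, and let $V$ be a neighborhood of $z$ in $X$. Suppose that $f_n$ are continuous affine functions on $X$ such that, for each $w\in V\cap RD$, we have $f_n(w)>0$ for all large $n$. Then $f_n(z_n)>0$ for all large $n$.*

**Proof.** Otherwise we may assume that $f_n(z_n)\le0<f_n(z)$ for all $n$. Dividing by $f_n(z)$, we write $f_n(w)=1-\langle y_n,w-z\rangle$. Since $r<R$, there is $\varepsilon>0$ with $z+\varepsilon D\subset V\cap RD$. So for each $v\in D$, we have $|\langle y_n,v\rangle|<1/\varepsilon$ for large $n$. By the uniform boundedness principle, $(y_n)$ is bounded in $Y$. Passing to a subsequence, we get $\langle y_n,z\rangle\to\beta$ and $\langle y_n,z_n\rangle\to\alpha\ge\beta+1$.

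Choose $\theta>0$ with $c(D)(1+2\theta)r\le R$. The points $z_n'=z_n+\theta(z_n-z)$ lie in $(1+2\theta)rD$ and converge to $z$, and
$$\lim_n\langle y_n,z_n'\rangle=\alpha+\theta(\alpha-\beta)\ge\beta+1+\theta.$$
Proposition 2.4 gives $w\in V\cap RD$ with $\lim\langle y_n,w\rangle>\beta+1$ along a subsequence. Then $f_n(w)<0$ for infinitely many $n$, a contradiction. ∎

We shall use this as follows. Let $T$ satisfy (YG) on a compact convex set $D'\subset X$, and let $x_n\to x$ and $z_n\to z$ in $D'$. For $D$, $r$, $R$ and $V$ as above,
$$z_n\in rD\text{ for large }n\ \text{ and }\ V\cap RD\subset P(x)\ \Longrightarrow\ z_n\in P(x_n)\text{ for large }n. \tag{2.6}$$
To see this, take $f_n(w)=\langle y_n,x_n-w\rangle$, where $y_n$ minimizes $\langle\cdot,x_n-z_n\rangle$ on $T(x_n)$.

The counterexamples under (YG) all come from one construction.

**Proposition 2.6.** *Let $D$ be symmetric. Let $(y_n)\subset X^*$ be bounded in $Y$, and let $(u_n)\subset D$ be convergent. Suppose that* (2.1) *and* (2.2) *hold with $0\le\kappa<\gamma$. Then there are a single-valued $T$ satisfying* (YG) *and a continuous map $b:D\to\operatorname{cl}\operatorname{conv}\{u_n;\ n\ge1\}$ such that, for all sufficiently small $\eta\ge0$, the problem with*
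$$S(x)=(1-\eta)[0,b(x)]+\eta D$$
*has no solution.*

**Proof.** We may assume that $u=\lim u_n\ne0$. Otherwise, we replace $u_n$ by $(1-\varepsilon)u_n+\varepsilon u_1$ with small $\varepsilon>0$, and decrease $\gamma$ slightly. Choose $g\in X^*$ with $\langle g,u\rangle=1$, and choose $\lambda\in(0,1)$ and $\kappa_1,\kappa_2$ with
$$\kappa<\kappa_1<\kappa_2<\lambda^2\gamma.$$
After discarding finitely many terms, $\langle g,u_n\rangle\le1/\lambda$ for all $n$. Let $L$ bound the absolute values of $g$ and of all the $y_n$ on $D$.

Let $(y(t),\beta(t))$, $t>0$, be the piecewise affine path that equals $(y_n,u_n)$ at $t=1/(2n-1)$, equals $(y_n,u_{n+1})$ at $t=1/(2n)$, and is constant for $t\ge1$. On each piece one component is constant, so (2.2) gives
$$\langle y(t),\beta(t)\rangle\ge\gamma,\quad\forall t>0.$$
Put $y(0)=0$ and $\beta(0)=u$, so that $\beta$ is continuous on $[0,\infty)$. Fix $\mu$ with $\mu(\kappa_2-\kappa_1)\kappa_2>L$, and define
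$$t(x)=(\langle g,x\rangle-\lambda)^+,\qquad b(x)=\beta(t(x)),$$
$$T(x)=-g+\mu\big(\langle y(t(x)),x\rangle-\kappa_1\big)^+\,y(t(x)).$$

We first check (YG). Fix $w\in D$. Writing $y=y(t(x))$, we have
$$\langle T(x),x-w\rangle=\langle g,w-x\rangle+\mu\big(\langle y,x\rangle-\kappa_1\big)^+\big(\langle y,x\rangle-\langle y,w\rangle\big).$$
This function of $x$ is continuous on the open set where $t(x)>0$. Its last term vanishes where $t(x)=0$. That term is also nonnegative whenever $t(x)$ is small, because then $\langle y,w\rangle\le\kappa_1$ by (2.1). Hence the function is lower semicontinuous on $D$, and (YG) follows.

Now let $\eta\ge0$ be so small that
$$\eta<1-\lambda,\qquad(1-\eta)(\lambda^2-\eta L)\gamma-\eta L\ge\kappa_2.$$
Let $x\in S(x)$, say $x=(1-\eta)s\,b(x)+\eta w$ with $s\in[0,1]$ and $w\in D$.

If $t(x)=0$, then $z=(1-\eta)u\in S(x)$ and $\langle T(x),z-x\rangle\le\lambda-(1-\eta)<0$.

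If $t(x)>0$, then $\lambda<\langle g,x\rangle\le s/\lambda+\eta L$, so $s\ge\lambda^2-\eta L$. Consequently,
$$\langle y(t(x)),x\rangle\ge(1-\eta)s\gamma-\eta L\ge\kappa_2.$$
For $z=0\in S(x)$, we obtain $\langle T(x),z-x\rangle\le L-\mu(\kappa_2-\kappa_1)\kappa_2<0$.

In neither case is $x$ a solution. ∎

**Theorem 2.7.** *Let $D$ be symmetric and $c=c(D)$.*

- (i) *If $0<r<1/c$, then every problem of type* (YG) *on $D$ with all $S(x)\subset rD$ has a solution.*
- (ii) *If $2/(c-1)<r\le1$, then some such problem has no solution.*
- (iii) *If $1/c<r\le1$, then some problem of type* (YG) *on $D\times D$ with all $S(x)\subset r(D\times D)$ has no solution.*

*In* (ii) *and* (iii), *one can take $T$ single-valued and $0\in S(x)$ for all $x$. In addition, one can require either that all $S(x)$ be segments, or that they all have the same affine hull as the domain. Finally,*
$$\frac1c\le\rho(D)\le\frac2{c-1},\qquad\rho(D\times D)=\frac1c. \tag{2.7}$$
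*In particular, $\rho(D)>0$ if and only if $Y$ has the $c$-Schur property for some finite $c$.*

**Proof.** (i) Let $z\in P(x)\cap S(x)$ and $x_n\to x$. Choose $z_n\in S(x_n)$ converging to $z$. Since $P(x)$ is open in $D$, (2.6) applies with $R=1$ and gives $x_n\in W$ for large $n$. Proposition 2.1 yields a solution.

For (ii) and (iii), let $\kappa>1/c$. Then (1.1) fails with the constant $1/\kappa$. By passing to a subsequence, approximating and normalizing, we find $y_n\in X^*$ with $|y_n|=1$ that satisfy (2.1). Choose $p_n\in D$ with $\langle y_n,p_n\rangle=1$. We may assume that $p_n\to p$.

(ii) We can choose $\kappa>1/c$, $r'\in(0,r)$ and $\gamma<(1-\kappa)/2$ so that $r'\gamma>\kappa$. Take $(u_n)$ from Proposition 2.2, and apply Proposition 2.6 to $(y_n)$ and $(r'u_n)$. For $\eta\le r-r'$, the resulting constraint sets lie in $rD$.

(iii) Choose $1/c<\kappa<r'<r$. For $n\ge2$, put
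$$\hat y_n=(y_n,0),\quad\hat u_n=r'(p_n,p_{n-1})\quad\text{if }n\text{ is odd},$$
$$\hat y_n=(0,y_n),\quad\hat u_n=r'(p_{n-1},p_n)\quad\text{if }n\text{ is even}.$$
Then $\hat u_n\to r'(p,p)$ and $\langle\hat y_n,\hat u_n\rangle=\langle\hat y_n,\hat u_{n+1}\rangle=r'$. Also, $(\hat y_n)$ satisfies (2.1) on $D\times D$. Apply Proposition 2.6, again with $\eta\le r-r'$.

In both constructions, $\eta=0$ gives segments, and $\eta>0$ gives sets with full affine hull.

To obtain (2.7), it remains to check that
$$c(D\times D)\le c(D). \tag{2.8}$$
We may assume $c<\infty$. The space associated with $D\times D$ is $Y\times Y$ with the norm $|y|+|y'|$. Given a bounded sequence $(y_n,y_n')$, pass to a subsequence along which $|y_n|\to m$ and $|y_n'|\to m'$, where $m+m'$ is the upper limit of the norms. Let $\varepsilon>0$. Two successive applications of (1.1) give $w,w'\in D$ and a further subsequence with $c\lim\langle y_n,w\rangle\ge m-\varepsilon$ and $c\lim\langle y_n',w'\rangle\ge m'-\varepsilon$. Adding these inequalities proves (2.8). ∎

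When $c(D)=1$, the constraint sets need not lie in a smaller copy of $D$.

**Theorem 2.8.** *Let $D$ be symmetric.*

- (i) *If $c(D)=1$ and $0\le r<1$, then every problem of type* (YG) *on $D$ with $S(x)\cap rD\ne\emptyset$ for all $x$ has a solution.*
- (ii) *We have $c(D)=1$ if and only if every problem of type* (YG) *on $D\times D$ with $0\in S(x)$ for all $x$ has a solution.*
- (iii) *If $c(D)=1$ and $\varepsilon>0$, then there is a symmetric compact convex set $D'$, with $(1+\varepsilon)^{-1}D\subset D'\subset D$, on which every problem of type* (YG) *has a solution.*

**Proof.** (i) Let $z\in P(x)\cap S(x)$ and $x_n\to x$. Choose $z_n\in S(x_n)$ converging to $z$, and $p_n\in S(x_n)\cap rD$. Along a subsequence, $p_n\to p$. For small $\lambda\in(0,1)$, the point $(1-\lambda)z+\lambda p$ belongs to $P(x)$. It is the limit of the points
$$(1-\lambda)z_n+\lambda p_n\in S(x_n)\cap(1-\lambda+\lambda r)D.$$
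By (2.6) with $R=1$, we have $x_n\in W$ for infinitely many $n$. So Proposition 2.1 applies.

(ii) Combine (i), (2.8) and Theorem 2.7(iii).

(iii) Let $N$ be the norm of $Y^*$, and let $(g_k)_{k\ge1}$ be dense in the unit ball of $Y$. The quadratic form $q(w)=\sum_k2^{-k}\langle g_k,w\rangle^2$ is positive definite on $E$, is continuous on $D$, and satisfies $q\le N^2$. Since $N$ is lower semicontinuous on $D$, the set
$$D'=\{w\in D;\ N(w)+\varepsilon q(w)\le1\}$$
is compact. It is also convex and symmetric, and it contains $(1+\varepsilon)^{-1}D$.

Consider a problem of type (YG) on $D'$. Let $x\in S(x)$, $z\in P(x)\cap S(x)$ and $x_n\to x$. Then $x\ne z$ and $v=\frac12(x+z)\in P(x)$. Choose $a_n,z_n\in S(x_n)$ with $a_n\to x$ and $z_n\to z$, and put $v_n=\frac12(a_n+z_n)\in S(x_n)$. By the convexity of $N$ and the strict convexity of $q$, there are $r,R$ such that
$$\limsup_nN(v_n)\le1-\tfrac\varepsilon2\big(q(x)+q(z)\big)<r<R<1-\varepsilon q(v).$$
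Thus $v_n\in rD$ for large $n$. If $V$ is a small neighborhood of $v$, then $V\cap RD\subset D'$ by the continuity of $q$. Since $P(x)$ is open in $D'$, we may even assume $V\cap RD\subset P(x)$. By (2.6), $v_n\in P(x_n)$ for large $n$, and Proposition 2.1 applies. ∎

We turn to the Hilbert cube $Q=[-1,1]^{\mathbb N}$ with the product topology. Here $Y=\ell^1$, which has the $1$-Schur property [13], so Theorems 2.3 and 2.8 apply. However, the hypothesis of Theorem B does not provide the uniform number $r$ required in Theorem 2.8(i). To dispense with it, we refine the classical gliding hump argument.

**Proposition 2.9.** *Let $z_n\to z$ in $Q$, where $\|z\|_\infty<1$. Let $f_n$ be continuous affine functions on $Q$ with $f_n(z_n)<0$. Then every open neighborhood $V$ of $z$ in $Q$ contains a point $w$ such that $f_n(w)<0$ for infinitely many $n$.*

**Proof.** Write
$$f_n(w)=f_n(z_n)+\sum_ka_{nk}\big(w(k)-z_n(k)\big),\qquad\sum_k|a_{nk}|<\infty.$$
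Fix a free ultrafilter on $\mathbb N$. We say that a statement holds for *most* $n$ if it holds on a member of this ultrafilter. A finite string $(w(1),\dots,w(M))$ in $[-1,1]$ is called *good* if
$$\sum_{k\le M}a_{nk}\big(w(k)-z_n(k)\big)\le0\quad\text{for most }n. \tag{2.9}$$

We claim that there is a string $\sigma$ such that all its infinite extensions belong to $V$, and each of its finite extensions can be prolonged to a good string. Put $\delta=1-\|z\|_\infty$ and $A_n(M)=\sum_{k\le M}|a_{nk}|$.

*Case 1: for every $M$ there is $M'>M$ such that $\delta(A_n(M')-A_n(M))\ge4A_n(M)$ for most $n$.* Let $\sigma$ be a sufficiently long initial string of $z$. Choose signs $\epsilon_k$ so that, for each $k$, we have $\epsilon_ka_{nk}=|a_{nk}|$ for most $n$. Given any string of length $M$, append $w(k)=z(k)-\delta\epsilon_k$ for $M<k\le M'$. For large $n$, we have $|z_n(k)-z(k)|\le\delta/2$ for all $k\le M'$. Hence, for most $n$, the sum in (2.9) for the longer string is at most
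$$2A_n(M)-\tfrac\delta2\big(A_n(M')-A_n(M)\big)\le0.$$

*Case 2: there is $M_0$ such that, for every $M'>M_0$, we have $\delta(A_n(M')-A_n(M_0))<4A_n(M_0)$ for most $n$.* Then $A_n(M_0)>0$ for most $n$. The limits $a_k$ of $a_{nk}/A_n(M_0)$ along the ultrafilter satisfy $1\le\sum_k|a_k|\le1+4/\delta$. The open set
$$\Big\{w\in V;\ \sum_ka_k\big(w(k)-z(k)\big)<0\Big\}$$
is nonempty, since $\|z\|_\infty<1$. So it contains all infinite extensions of some string $\sigma$. Consider a finite extension of $\sigma$, of length $M$. Completing it by the coordinates of $z$, we see that $\sum_{k\le M}a_k(w(k)-z(k))<0$. This number is the limit along the ultrafilter of the sums in (2.9) divided by $A_n(M_0)$. So the extension is itself good, and the claim is proved.

Now prolong $\sigma$ to a good string of length $M$, and choose $n$, as large as we please, for which the inequality in (2.9) holds. Take $M'>M$ with $2\sum_{k>M'}|a_{nk}|<-f_n(z_n)$, and append $w(k)=z_n(k)$ for $M<k\le M'$. Every infinite extension $w$ of the resulting string satisfies $f_n(w)<0$. By the claim, this step can be repeated indefinitely with increasing indices $n$. The strings so obtained define the required point. ∎

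**Theorem 2.10.** *Let $D$ be affinely homeomorphic to $Q$. Then every problem of type* (YG) *on $D$ with $\operatorname{aff}S(x)=\operatorname{aff}D$ for all $x$ has a solution.*

**Proof.** Identify $D$ with $Q$, and $\operatorname{aff}D$ with the vector space $\ell^\infty$. By Proposition 2.1, it suffices to show that $W$ is open. Suppose that $x\in W$, $x_n\to x$ and $x_n\notin W$ for all $n$.

The symmetric convex set $S(x)-S(x)$ spans $\ell^\infty$. So there are $p,p'\in S(x)$ and $\varepsilon>0$ with $p-p'=(\varepsilon,\varepsilon,\dots)$. Their midpoint has supremum norm at most $1-\varepsilon/2$. Moving a point of $P(x)\cap S(x)$ slightly towards this midpoint, we obtain $z\in P(x)\cap S(x)$ with $\|z\|_\infty<1$.

By (1.2), there are $y_n\in T(x_n)$ such that $f_n(w)=\langle y_n,x_n-w\rangle$ is nonpositive on $S(x_n)$. By (YG), $f_n(z)>0$ for large $n$. Since $\operatorname{aff}S(x_n)=\operatorname{aff}D$, for these $n$ there is $v_n\in S(x_n)$ with $f_n(v_n)<0$. Choose $z_n'\in S(x_n)$ converging to $z$, and put $z_n=(1-\frac1n)z_n'+\frac1nv_n$. Then $z_n\to z$ and $f_n(z_n)<0$. Proposition 2.9 gives $w\in P(x)$ with $f_n(w)<0$ for infinitely many $n$. This contradicts (YG). ∎

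Our criteria also give a geometric answer for sets of functions with a prescribed Lipschitz bound. A metric space is *purely $1$-unrectifiable* if it contains no bi-Lipschitz copy of a compact subset of the real line of positive measure.

**Corollary 2.11.** *Let $M$ be a compact metric space with more than one point. Let $D\subset C(M)$ consist of the $1$-Lipschitz functions vanishing at a given point. The following assertions are equivalent:*

- (a) *$M$ is purely $1$-unrectifiable;*
- (b) *every problem of type* (R) *on $D$ has a solution;*
- (c) *every problem of type* (YG) *on $D$ with $0\in S(x)$ for all $x$ has a solution.*

*In particular,* (b) *and* (c) *hold for the corresponding Hölder ball in $C[0,1]$ of every exponent $\alpha\in(0,1)$, and both fail for $\alpha=1$.*

**Proof.** Every measure on $M$ can be approximated, uniformly on $D$, by finitely supported measures. So $Y$ is the Lipschitz-free space over $M$. By [1, Theorem C], this space has the Schur property exactly when (a) holds. In that case it has the $1$-Schur property, by [1] and [16]; see [12, Example 5.5(3)]. Thus $c(D)=1$ if (a) holds, and $c(D)=\infty$ otherwise. Now apply Theorems 2.3, 2.7(ii) and 2.8(i). For the last assertion, note that $[0,1]$ with the metric $|s-t|^\alpha$, $0<\alpha\le1$, is purely $1$-unrectifiable exactly when $\alpha<1$. ∎

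**Remark 2.12.** Every nonzero separable Banach space occurs as $Y$. Indeed, if $(g_k)$ is dense in its unit ball, then $w\mapsto(2^{-k}\langle g_k,w\rangle)_k$ maps the dual ball onto a suitable symmetric compact convex set in $\ell^2$.

For $c\ge1$, the space $\ell^1$ with the norm $\max\{\|y\|_1,c\|y\|_\infty\}$ has Schur constant $c$. The upper estimate follows by comparison with $\ell^1$, and the lower one by testing (1.1) on the unit vectors. There are also separable Schur spaces with no finite Schur constant [13, Example 1.4]. Hence $\rho(D\times D)$ takes every value in $[0,1]$. Moreover, there is a set $D$ on which Theorem A holds, while Theorem B fails even with $S(x)\subset rD$ for arbitrarily small $r>0$.

**Remark 2.13.** Let $D$ be symmetric with $c(D)>3$, and take the example of Theorem 2.7(ii) in which the sets $S(x)$ are segments. In the notation of [5], put $C=K=D$ and $H=\{0\}$. For $x\notin D$, let $T(x)$ consist of one functional that is positive at $x$, and read $S(x)$ as $\{0\}$ in the Karamardian condition. All hypotheses of [5, Theorem 2.7] then hold, but there is no solution. The proof given there applies [5, Proposition 2.3] with $V=\operatorname{aff}S(\bar x)$, although the nearby values of $S$ need not lie in $V$.

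For an infinite-dimensional compact ellipsoid, such as $\{x\in\ell^2;\ \sum_kk^2x_k^2\le1\}$, the space $Y$ is a Hilbert space. So Theorem A, Theorem B and [5, Theorem 2.7] all fail there. On the other hand, Theorem 2.8(iii), applied to the Hilbert cube, gives infinite-dimensional sets on which the conclusion of [5, Theorem 2.7], with $C=K=D$, holds even without its assumptions on $H$ and on relative interiors.

**Remark 2.14.** Two points are left open. We have not computed $\rho(D)$ exactly for a general symmetric $D$. Nor have we characterized all the sets on which Theorem B holds unchanged. They include the Hilbert cube and the sets of Theorem 2.8(iii), and the symmetric ones must satisfy $c(D)\le3$.
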